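# Posterior Simulation via Adjusted Signed Roots in Regression Models of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that signed root importance sampling can be freed from the curse of dimensionality in a class of regression models. The models have $n$ observations, $d\le n$ coefficients, a smooth log-concave likelihood of bounded curvature, a standard normal prior, and independent, suitably concentrated covariate vectors with entries of order $n^{-1/2}$. We adjust the profile likelihood for leverage and take the coordinates in a random orthonormal basis. With high probability over the design, and simultaneously for all responses, the normalized weights then have variance at most $Cd/n$ and bounded moments of any given order. For independent observations whose scores at the origin are $O(\log n)$, the variance tends to zero even when $d$ is proportional to $n$. In that case the whole vector of adjusted signed roots is asymptotically standard normal in total variation. Unadjusted signed roots of the posterior density can require exponentially many draws in every basis.

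**Keywords:** Bayesian computation; Curse of dimensionality; Expectation propagation; Importance sampling; Signed root log-likelihood ratio

## 1 Introduction

The signed root log-likelihood ratio underlies many accurate approximations in parametric inference; see DiCiccio and Martin (1991) and Sweeting (1995, 1996). Kharroubi and Sweeting (2010) turned it into a simulation method. They draw a standard normal vector, invert the multivariate signed root one coordinate at a time, and attach an importance weight. The draws are independent, the importance density is explicit, and its tails adapt to the likelihood. They identified the growth of the dimension $d$ as the obstacle to wider use.

Other importance functions derived from asymptotics meet the same obstacle. In logistic regression the log weights of the Laplace approximation typically have variance of order $d^2/n$ (Pitt, 2026). For general models with derivatives bounded in operator norm, Katsevich and Katsevich (2026) construct polynomial transformations of a normal vector with total variation error $O(d^{k+1}/n^k)$ for any fixed $k$. This reaches $d=n^{1-\delta}$, but not $d$ proportional to $n$. In the proportional regime the posterior no longer contracts, and Sáenz and Sur (2026) describe the limits of its finite-dimensional marginals.

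Here we construct an importance density for the entire posterior that remains efficient in this regime. We treat smooth log-concave regression models with a normal prior and a random design, under conditions stated in §2.1. Each coordinate contributes only $O(1/n)$ to the variance of the weights, whatever the responses. For independent observations with moderate scores the total variance tends to zero. We know of no earlier explicit density on the parameter space that has been shown to have either property for logistic regression with $d$ proportional to $n$.

Several ingredients are borrowed. Our adjusted profile likelihood is the approximation to an integrated likelihood given by the adaptive Thouless–Anderson–Palmer (TAP) method of Opper and Winther (2001), or equivalently by expectation propagation (Minka, 2001). Lindsten *et al.* (2018) use a single such fit to guide a sequential sampler, whereas we refit as the coordinates are drawn. For spin glasses, TAP approximations have been used to drive the stochastic localization process of Eldan (2013); see El Alaoui *et al.* (2022) and Huang *et al.* (2024). The closest work of that kind is Davies *et al.* (2026), where an error of constant order is removed by weighting the paths of a diffusion. Our heat equation calculations are in the same spirit. The sampler here, however, takes exactly $d$ scalar steps, none of which is small.

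The sampler is constructed in §2. In §3 we state the main results and derive the first from two lemmas. Limitations are discussed in §4, and the remaining proofs are in Appendices A–E.

## 2 Importance sampling based on adjusted signed roots

We specify the models in §2.1, define the adjusted profile likelihood in §2.2 and give the algorithm in §2.3.

### 2.1 The model

Let $X$ be the $n\times d$ matrix with rows $x_k^T$, where $n\ge2$, and let $\phi$ denote the standard normal density in any dimension. We consider the posterior density

$$p(\theta|y)=c^{-1}L(\theta)\phi(\theta),\qquad L(\theta)=\exp\Big\{-\sum_{k=1}^n\rho_k(x_k^T\theta)\Big\}.\tag{1}$$

The responses enter through the losses $\rho_k$. Fix a constant $\beta\ge1$. We use the following conditions, the third only in Theorem 2.

**(A)** Each $\rho_k$ is smooth, with $\rho_k''>0$ and $|\rho_k^{(j)}|\le\beta$ for $2\le j\le8$.

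**(B)** We have $d\le n$, and the $x_k$ are independent. Each $n^{1/2}x_k$ is a $\beta$-Lipschitz function of a standard normal vector, and its mean has norm at most $\beta$.

**(C)** The pairs $(x_k,\rho_k)$ are independent, and $|\rho_k'(0)|\le\beta\log n$.

Condition (B) allows correlated normal covariates with covariance of bounded norm, independent uniform covariates, and an intercept. Any bounded ratio $d/n>1$ is covered by adding observations with $x_k=0$. The model need not be correctly specified.

EXAMPLE 1. *Binary regression.* The logistic loss $\log(1+e^\eta)-y_k\eta$ and the probit loss satisfy (A). Given (B), condition (C) holds whenever the observations are independent.

EXAMPLE 2. *Censored regression.* With normal errors of known unit variance, an uncensored observation has loss $(y_k-\eta)^2/2$ and a censored one has a translated probit loss. Condition (A) holds for all responses and censoring times.

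We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_4$ for the entrywise 4-norm. The entrywise product is $\circ$, and $B_{\rm off}$ is $B$ with its diagonal set to zero. Constants $C$ may change from line to line, but never depend on $n$, $d$ or the particular losses.

### 2.2 An adjusted profile likelihood

Once some coordinates of $\theta$ are fixed, the prior distribution of $X\theta$ is normal, say $\mathcal N(u,K)$. Exact sequential simulation would require

$$\Phi(u,K)=-\log E\exp\Big\{-\sum_k\rho_k(u_k+\xi_k)\Big\},\qquad\xi\sim\mathcal N(0,K).$$

The ordinary signed root replaces this integration by maximization. We retain the maximization but apply it to smoothed losses.

For a single loss $\rho$, scalar $u$, $v\ge0$ and $Z\sim\mathcal N(0,1)$, define

$$\psi(u,v)=-\log Ee^{-\rho(u+v^{1/2}Z)},\qquad\eta=u-v\psi_u,\qquad\rho(\eta,v)=\psi-\tfrac12v\psi_u^2.\tag{2}$$

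The map $u\mapsto\eta$ is a bijection (Appendix A), and $\rho(\eta,0)=\rho(\eta)$. Primes on $\rho$ denote derivatives in $\eta$.

For $u\in\mathcal R^n$ and nonnegative definite $K$, consider the following equations in $\eta\in\mathcal R^n$ and $v\in[0,\infty)^n$:

$$\eta=u-K\lambda,\qquad\frac{v_k}{1+v_ka_k}=V_{kk}.\tag{3}$$

Here

$$\lambda_k=\rho_k'(\eta_k,v_k),\quad a_k=\rho_k''(\eta_k,v_k),\quad A=\operatorname{diag}(a),\quad J=(I+KA)^{-1},\quad V=JK.$$

At the solution put

$$\Psi(u,K)=\tfrac12\lambda^TK\lambda+\sum_k\rho_k(\eta_k,v_k)+\tfrac12\log|I+KA|-\tfrac12\sum_k\log(1+v_ka_k).\tag{4}$$

The first two terms are the conditional minimum of the smoothed, penalized loss. The third is the adjustment of Tierney and Kadane (1986). The fourth equals $\frac12\sum_k\log(1-a_kV_{kk})$ and corrects for the leverages $a_kV_{kk}$. Notice that $\Psi(u,0)=\sum_k\rho_k(u_k)$.

LEMMA 1. *Under (A), equations (3) have a unique solution, which is twice continuously differentiable in $(u,K)$. If $\|K\|\le k_0$ then $0\le\nabla_u^2\Psi\le CI$, where $C=C(\beta,k_0)$.*

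The proof is in Appendix A.

### 2.3 Construction of the importance sampler

One draw is obtained as follows.

1. Generate a uniformly distributed orthonormal basis $e_1,\ldots,e_d$ and independent variables $R^1,\ldots,R^d\sim\mathcal N(0,1)$. Let $P_i$ be the projection onto the span of $e_1,\ldots,e_i$. Set $K_i=X(I-P_i)X^T$ and $u_0=0$.
2. For $i=1,\ldots,d$, define
$$f_i(t)=\tfrac12t^2+\Psi(u_{i-1}+tXe_i,K_i),\qquad r^i(t)=\operatorname{sign}(t-\hat t_i)\,[2\{f_i(t)-f_i(\hat t_i)\}]^{1/2},$$
where $\hat t_i$ minimizes $f_i$. Solve $r^i(\theta^i)=R^i$ and set $u_i=u_{i-1}+\theta^iXe_i$.
3. Return $\theta=\sum_i\theta^ie_i$.

Lemma 1 gives $1\le f_i''\le C$, so each equation has exactly one root. Given the basis, $r(\theta)=(r^1(\theta^1),\ldots,r^d(\theta^d))$ is a triangular bijection, and the importance density is

$$g(\theta)=\prod_{i=1}^d\phi\{r^i(\theta^i)\}\frac{f_i'(\theta^i)}{r^i(\theta^i)}.$$

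Write $w=p(\theta|y)/g(\theta)$ for the normalized weight. The symbols $E_g$ and $\operatorname{var}_g$ refer to the basis and $R$, with the data fixed. Since the values of $\Psi$ telescope,

$$\frac{L(\theta)\phi(\theta)}{g(\theta)}=e^{-\Psi(0,K_0)}\prod_{i=1}^dw_i,\qquad w_i=e^{\Psi(u_{i-1},K_{i-1})-f_i(\hat t_i)}\frac{R^i}{f_i'(\theta^i)}.\tag{5}$$

The average $\hat c$ of (5) over $M$ independent draws is unbiased for $c$, with relative variance $\operatorname{var}_g(w)/M$. For a function of $\theta$ bounded by one, the self-normalized estimator of its posterior mean has mean squared error at most $4E_g(w^2)/M$ (Agapiou *et al.*, 2017, Theorem 2.1).

## 3 Behaviour of the importance weights

The main results are stated in §3.1. We examine one step of the algorithm in §3.2 and combine the steps in §3.3.

### 3.1 Main results

THEOREM 1. *Assume (B) and fix a real number $q$. There is a constant $C=C(\beta,q)$ such that, outside an event that depends only on $X$ and has probability at most $Ce^{-\sqrt n/4}$,*

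$$E_g(w^q)\le\exp(Cd/n)$$

*simultaneously for all losses satisfying (A). In particular, the case $q=2$ gives $\operatorname{var}_g(w)\le C'd/n$ with $C'=C'(\beta)$.*

The number of draws needed for a given accuracy is therefore bounded in $n$ and $d$. This holds even if the responses are chosen adversarially after the design is seen. For independent observations more is true.

THEOREM 2. *Assume (A), (B) and (C), with $\beta$ fixed and $d=d(n)\le n$ arbitrary. Then, in probability under the distribution of the data,*

$$\operatorname{var}_g(w)=O_P(n^{-1/5}).$$

*Consequently the total variation distance between the posterior distribution of $r(\theta)$, given the basis, and $\mathcal N(0,I_d)$ tends to zero in probability. Moreover $\hat c/c\to1$ in probability with $M=1$.*

This is a Bernstein–von Mises theorem for signed roots that does not require $d/n\to0$. It is proved in Appendix D.

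The next result shows that an adjustment is needed. By the *unadjusted sampler* we mean that of Kharroubi and Sweeting (2010) with the prior absorbed into the likelihood.

THEOREM 3. *Let $\rho_k(\eta)=2\log\cosh(\eta/2)$, the logistic loss for one success in two trials. Suppose that $d\le n$, $\|X\|\le\beta$ and $\|x_k\|^2\ge d/(\beta n)$ for all $k$. There is a set of posterior probability at least $1-Cn^2/d^3$ to which the unadjusted sampler, in every basis, gives probability at most $\exp\{-d^3/(Cn^2)\}$. Here $C=C(\beta)$.*

The proof is in Appendix E. When $d$ is proportional to $n$, a design with independent $\mathcal N(0,1/n)$ entries meets these conditions with probability tending to one, for a suitable $\beta$. The unadjusted sampler then needs exponentially many draws to reach the bulk of the posterior, whereas Theorem 1 applies to the adjusted sampler.

### 3.2 A single step

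Fix $(u,K)$ and a vector $x$ with $xx^T\le K$. Let $w_*$ be the factor in (5) for one step from $(u,K)$, with $x$ in place of $Xe_i$. At the solution of (3) define

$$\kappa=\operatorname{diag}\{\rho_k'''(\eta_k,v_k)\},\quad W=(V\circ V)_{\rm off},\quad z=Jx,\quad h=\kappa z,\quad H=\operatorname{diag}(h),$$

and

$$\epsilon=\|z\|_4^2+\|Wh\|,\qquad Q=h^TWh,\qquad T_1=\sum_kh_kz_k^2,\qquad T_2=\langle HV_{\rm off}H,VHV\rangle.$$

If $\|K\|\le k_0$, then $V$, $J=I-VA$, $W$ and $\kappa$ have bounded norms. Since $\|HVH\|_F^2=(h\circ h)^T(V\circ V)(h\circ h)$, we have

$$\|HVH\|_F+|Q|+|T_1|+|T_2|\le C\epsilon,\qquad\epsilon\le C.\tag{6}$$

LEMMA 2. *Assume (A) and $\|K\|\le k_0$. Then $C^{-1}\le w_*\le C$ and, on averaging over the normal variable of the step,*

$$|Ew_*-1|\le C(\epsilon^2+|Q|),\qquad\operatorname{var}(w_*)\le C(T_1^2+T_2^2+\epsilon^4),$$

*where $C=C(\beta,k_0)$.*

The proof is in Appendix B. The bounds are uniform in $u$. The signed root is what makes $w_*$ bounded, since a normal proposal with matched curvature could have tails that are too light.

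### 3.3 Combining the steps

When $m$ coordinates remain, $K=YY^T$, where $Y$ is $X$ multiplied by a $d\times m$ matrix with orthonormal columns. Write $Y_k^T$ for the rows of $Y$.

By a *word* we mean a product of at most four factors, each of the form $(I+Y^TAY)^{-1}$ or $Y^TDY$. Here $A$ and $D$ are any diagonal matrices with entries in $[0,\beta]$ and $[-1,1]$ respectively, and they may differ between factors. Let $\mathcal G$ be the set of matrices $(YBY^T)_{\rm off}$ with $B$ a word, and define

$$\pi_1=\sum_k\|Y_k\|^4,\qquad\pi_2=\sup_{G\in\mathcal G}\|G\|_4^2,\qquad\pi_3=\sup\Big|\sum_{k,l}\xi_k\xi_l'G_{kl}G'_{kl}G''_{kl}\Big|.$$

The last supremum is over $G,G',G''\in\mathcal G$ and $\xi,\xi'\in[-1,1]^n$. These quantities depend only on $K$, and not on the losses or on $u$.

LEMMA 3. *Let the $n\times m$ matrix $Y$ satisfy (B).*

*(i) With probability at least $1-e^{-n}$, $\|Y\|\le C$.*

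*(ii) With probability at least $1-Ce^{-\sqrt n}$, $\pi_1\le Cm^2/n$ and $\pi_2+\pi_3\le Cm/n$.*

*(iii) For each $b\ge1$ there is $C_b$ such that $\pi_1/m+\pi_2+\pi_3\le C_b$ with probability at least $1-C_be^{-bn}$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Choose $k_0=k_0(\beta)$ so that $\mathcal E=\{\|X\|^2\le k_0\}$ has probability at least $1-e^{-n}$, and suppose that $\mathcal E$ occurs.

Condition on the steps already taken, with $m$ remaining. Then $x=Ye$ with $e$ uniform on the unit sphere of $\mathcal R^m$. Also $z=Y\Sigma e$ and $V=Y\Sigma Y^T$, where $\Sigma=(I+Y^TAY)^{-1}$ does not depend on $e$. As $\|W\|_F\le\pi_2$,

$$E\|z\|_4^4\le3\pi_1/m^2,\qquad E\|Wh\|^2\le C\pi_2^2/m.$$

Further, $Q$ is a quadratic form in $e$. Its matrix has Frobenius norm at most $C\pi_2$ and trace

$$\sum_{k\ne l}\kappa_k\kappa_lV_{kl}^2(Y\Sigma^2Y^T)_{kl}=O(\pi_3).$$

Hence $E|Q|\le C(\pi_2+\pi_3)/m$. Together with (6), these bounds give

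$$E(\epsilon^2+|Q|)\le C\Lambda_m,\qquad\Lambda_m=\min\Big\{1,\ \frac{\pi_1}{m^2}+\frac{\pi_2+\pi_2^2+\pi_3}{m}\Big\}.\tag{7}$$

By Lemma 2 and Taylor expansion about $w_*=1$, the conditional expectation of $w_*^{2q}$ is at most $\exp(C_1\Lambda_m)$ for some $C_1=C_1(\beta,q)$.

Put $\Omega=\prod_iw_i$ and $\Lambda=\sum_m\Lambda_m$. Successive conditioning gives $E_g(\Omega^{2q}e^{-C_1\Lambda})\le1$. By the Cauchy–Schwarz inequality,

$$E_g(\Omega^q)\le(E_ge^{C_1\Lambda})^{1/2}.\tag{8}$$

The right side depends only on $X$.

For a fixed basis every $Y$ satisfies (B). Lemma 3(ii) therefore gives $\Lambda\le C_2d/n$ outside an event of joint probability $Cne^{-\sqrt n}$. Part (iii), with $b=C_1+1$, gives $\Lambda\le C\log n$ outside an event of probability $Cne^{-bn}$. Always $\Lambda\le n$. Averaging over both design and basis,

$$E\{e^{C_1\Lambda}1(\Lambda>C_2d/n)\}\le Cn^Ce^{-\sqrt n}+Cne^{-n}\le Ce^{-\sqrt n/2}.$$

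By Markov's inequality, $E_ge^{C_1\Lambda}\le e^{C_1C_2d/n}+1/n$ outside a set of designs of probability $Ce^{-\sqrt n/4}$.

Finally $w=\Omega/E_g\Omega$ and $(E_g\Omega)^{-1}\le E_g(\Omega^{-1})$. The theorem follows from (8) applied with exponents $q$, $1$ and $-1$. ∎

## 4 Discussion

For the models considered here, the failure of signed root sampling in high dimensions is repaired by adjusting the profile likelihood and randomizing the basis. The resulting method still gives independent draws from an explicit density. The basis need not be redrawn each time: $w$ has mean one for every basis, so for given data most bases have variance of the order stated.

Several restrictions should be kept in mind. The prior is normal. Its scale gives linear predictors of order one when $d$ is proportional to $n$, but is informative when $d$ is much smaller. Condition (A) excludes Poisson regression with a logarithmic link, and we do not treat unknown dispersion. The constants have not been evaluated, and the exponent in Theorem 2 is unlikely to be optimal.

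The theorems concern the number of draws rather than computing time. Each draw involves $d$ scalar inversions, each of which calls for repeated solution of (3). We do not claim that this is faster than Markov chain methods, or than annealed importance sampling (Neal, 2001), which places weights on an enlarged space. A numerical comparison remains to be made.

## Appendix A: Proof of Lemma 1

*The smoothed loss.* Fix one loss and $0<v\le k_0$. The law with density proportional to $\exp\{-\rho(t)-(t-u)^2/(2v)\}$ has mean $\eta$ and variance $\sigma^2=v\,\partial\eta/\partial u$. The Cramér–Rao and Brascamp–Lieb inequalities give $v/(1+\beta v)\le\sigma^2<v$, so $u\mapsto\eta$ is a bijection. Differentiating (2) and using $\psi_v=(\psi_{uu}-\psi_u^2)/2$, we obtain

$$\rho'=\psi_u,\qquad a=\rho''=\sigma^{-2}-v^{-1}\in(0,\beta],\qquad\partial_v\rho=\frac a{2(1+va)}.\tag{9}$$

The $u$-derivatives of $\psi$ of orders two to eight are sums of joint cumulants, under this law, of derivatives of the original loss. Its first derivative occurs only in cumulants of order at least two. That derivative is Lipschitz, so it has bounded central moments by strong log-concavity. Hence $\partial_\eta^j\rho(\eta,v)$ is bounded for $2\le j\le8$. By (9), all derivatives of $a$ in $(\eta,v)$ up to order three are bounded, and they extend continuously to $v=0$.

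Put $\kappa=\rho'''$ and $\gamma=-(1+va)^2\partial_va=\sigma^2\kappa^2-\rho''''/2$. We claim that

$$1+\sigma^4\gamma\ge C^{-1},\qquad\sigma^4\{\gamma+\kappa^2/(2a)\}\le va.\tag{10}$$

Both are trivial for $v=0$. Otherwise let $Z$ have the standardized version of the above law, with cumulants $s_3$ and $s_4$. Differentiation in this exponential family gives $\kappa=-s_3/\sigma^3$ and $\rho''''=(3s_3^2-s_4)/\sigma^4$. Therefore

$$1+\sigma^4\gamma=1+\tfrac12(s_4-s_3^2)=\tfrac12E(Z^2-s_3Z-1)^2.$$

A standardized log-concave density is bounded by one, which proves the first claim.

For the second we use an argument in the style of Cordero-Erausquelin *et al.* (2004). The density of $Z$ is $e^{-U}$ with $U''\ge(1+va)^{-1}$. For a polynomial $f$, let $\chi$ be the solution of polynomial growth of $U'\chi-\chi'=f-Ef$. Integration by parts and the Poincaré inequality give

$$\operatorname{var}f=E(f'\chi),\qquad\operatorname{var}f=E(\chi'^2+U''\chi^2)\ge\frac{(E\chi)^2+2\operatorname{var}\chi}{1+va}.$$

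By the Cauchy–Schwarz inequality, $\operatorname{var}f\le(1+va)\{(Ef')^2+\frac12\operatorname{var}f'\}$. Taking $f(Z)=Z^2+s_3Z/(va)$ yields $s_4/2+s_3^2/(2va)\le va$. This is the second claim, because $\sigma^2=v/(1+va)$.

*A linear estimate.* At any solution of (3), regard $\kappa$ and $\gamma$ as diagonal matrices and put

$$S=\operatorname{diag}(\sigma_k^2)=\operatorname{diag}(V_{kk}),\qquad\Gamma=\tfrac12\kappa V\kappa+\gamma.$$

We show that

$$\|(I-\Gamma W)^{-1}\|\le C.\tag{11}$$

Since $0\le V\le A^{-1}$, (10) gives

$$C^{-1}I\le I+S\Gamma S\le\operatorname{diag}(1+v_ka_k).\tag{12}$$

Thus $(I+\Gamma S^2)^{-1}=I-\Gamma S(I+S\Gamma S)^{-1}S$ exists and is bounded.

Suppose that $(I-\Gamma W)\xi=b$, and put $p=(V\circ V)\xi$. Then $(I+\Gamma S^2)\xi=b+\Gamma p$. We can write $p=S\tilde p$, because $p_k=0$ whenever $\sigma_k=0$. By (12),

$$p^T\xi-p^T(I+\Gamma S^2)^{-1}b=\tilde p^T\{I-(I+S\Gamma S)^{-1}\}\tilde p\le\sum_ka_k\sigma_k^2\tilde p_k^2.$$

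On the other hand $V\le(A+I/k_0)^{-1}$, so $V\circ V\le S(A+I/k_0)^{-1}$ by the Schur product theorem. With $\xi'=(A+I/k_0)\tilde p$,

$$p^T\xi=\xi^T(V\circ V)\xi\ge2p^T\xi'-\xi'^T(V\circ V)\xi'\ge\sum_k(a_k+1/k_0)\sigma_k^2\tilde p_k^2.$$

Comparing the last two displays and using $\sigma_k^2\le k_0$ gives $\|p\|\le C\|b\|$. Hence $\|\xi\|\le C\|b\|$, which is (11).

The same argument proves invertibility if $V$ is replaced, in $\Gamma$ only, by any symmetric matrix between $0$ and $A^{-1}$.

*Linearization.* Write $d\bar v_k=dv_k/(1+v_ka_k)^2$. Differentiating (3) and using (9),

$$\begin{aligned}dV&=J\,dK\,J^T-V\,dA\,V,&\qquad d\bar v&=\operatorname{diag}(J\,dK\,J^T)-W\,da,\\ d\lambda&=A\,d\eta+\tfrac12\kappa\,d\bar v,&d\eta&=J(du-dK\lambda)-\tfrac12V\kappa\,d\bar v,\\ da&=\kappa\,d\eta-\gamma\,d\bar v.\end{aligned}\tag{13}$$

It follows that

$$d\bar v=(I-W\Gamma)^{-1}\{\operatorname{diag}(J\,dK\,J^T)-W\kappa J(du-dK\lambda)\}.\tag{14}$$

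*Existence and uniqueness.* Any $a\ge0$ determines $v_k=V_{kk}/(1-a_kV_{kk})\in[0,K_{kk}]$. It then determines $\eta$, since the first equation of (3) characterizes a strongly convex minimization. Thus (3) is a fixed point equation for the map $a\mapsto\rho''(\eta,v)\in(0,\beta]^n$.

At a fixed point the derivative of this map is $\Gamma W$. By (11), the implicit function theorem and compactness, the number of fixed points is finite and locally constant in $(u,K)$. It equals one at $K=0$, and hence everywhere. The implicit function theorem also gives the stated smoothness.

*Convexity.* On differentiating (4), the terms in $dv$ and $da$ cancel, leaving

$$d\Psi=\lambda^Tdu+\tfrac12\operatorname{tr}\{(AJ-\lambda\lambda^T)dK\}.\tag{15}$$

From (13) and (14),

$$\nabla_u^2\Psi=AJ-\tfrac12J^T\kappa\hat W\kappa J,\qquad\hat W=(I-W\Gamma)^{-1}W=W+W\Gamma(I-W\Gamma)^{-1}W.\tag{16}$$

This Hessian is bounded by (11).

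For any $x\ne0$ put $z=Jx$, $h=\kappa z$ and $\mu=x^TAJx>0$. Since $A^{-1}-V=JA^{-1}$, we have $V+tzz^T\le A^{-1}$ for $0\le t\le1/\mu$. Hence $I-W(\Gamma+thh^T/2)$ is invertible for these $t$. Its determinant is $|I-W\Gamma|(1-th^T\hat Wh/2)$, so $h^T\hat Wh/2<\mu$. By (16) the Hessian is positive. ∎

## Appendix B: Proof of Lemma 2

*An exact identity.* Consider the states $(u+tx,K-sxx^T)$ for $0\le s\le1$. Evaluate all quantities at the current state, using the subscript $0$ for $(s,t)=(0,0)$. Put

$$\mu=x^TAJx,\qquad f_s(t)=\frac{t^2}{2s}+\Psi(u+tx,K-sxx^T),\qquad Z(s)=(2\pi s)^{-1/2}\int e^{-f_s(t)}dt.$$

Then $Z(0+)=e^{-\Psi(u,K)}$ and $Ew_*=Z(1)/Z(0+)$. Let $E_s$ refer to the density proportional to $e^{-f_s}$. The heat equation for the normal density, two integrations by parts, (15) and (16) give

$$\log Ew_*=\frac12\int_0^1E_s(\mu-x^T\nabla_u^2\Psi\,x)\,ds=\frac14\int_0^1E_s(h^T\hat Wh)\,ds.\tag{17}$$

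Also, by (16) and Lemma 1,

$$h^T\hat Wh=Q+O(\epsilon^2),\qquad f_s''=s^{-1}+\mu-\tfrac12h^T\hat Wh\in[s^{-1},s^{-1}+C].\tag{18}$$

*Differentials.* Put $d\tau=dt+x^T\lambda\,ds$, so that $du-dK\lambda=x\,d\tau$. In differential relations, $O(\epsilon^j)$ denotes a term of Euclidean or Frobenius norm at most $C\epsilon^j(|ds|+|d\tau|)$.

Equation (14) gives

$$d\bar v=-(I-W\Gamma)^{-1}(z\circ z\,ds+Wh\,d\tau)=O(\epsilon).$$

Therefore $d\eta=z\,d\tau+O(\epsilon)$ and $da=h\,d\tau+O(\epsilon)$. In particular $dA\,z$ and $d\kappa\,z$ are $O(\epsilon)$. Direct differentiation gives $dz=\mu z\,ds-V\,dA\,z$ and $d\mu=\mu^2ds+z^TdA\,z$. Hence

$$dz=\mu z\,ds+O(\epsilon),\qquad dh=\mu h\,ds+O(\epsilon),\qquad dV=-zz^Tds-VHV\,d\tau+O(\epsilon).$$

By (6) and $\|h\circ z\|\le C\epsilon$, it follows that $H\,dV=O(\epsilon)$.

For symmetric $B$, the $k$th entry of $(V\circ B)_{\rm off}h$ is $(VHB)_{kk}-V_{kk}(HB)_{kk}$, so this vector has norm at most $C\|HB\|_F$. Taking $B=dV$ shows that $dW\,h=O(\epsilon)$. Thus both $d(Wh)$ and $d(z\circ z)$ are $O(\epsilon)$, and

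$$d\epsilon=O(\epsilon).\tag{19}$$

Next let $G=HV_{\rm off}H$. Then $\|G\|_F\le C\epsilon$ and $|z^TGz|\le C\epsilon^2$, while $dQ=2(Wh)^Tdh+2\langle G,dV\rangle$. We obtain

$$\begin{aligned}d\mu&=\mu^2ds+T_1d\tau+O(\epsilon^2),\\ dQ&=2\mu Q\,ds-2T_2d\tau+O(\epsilon^2),\\ dT_j&=3\mu T_j\,ds+O(\epsilon^2),\qquad j=1,2.\end{aligned}\tag{20}$$

Only the relation for $T_2$ needs comment. We have $d(VHV)=\mu VHV\,ds+O(\epsilon)$, and $dG=2\mu G\,ds+BH+HB^T$ with

$$B=(dH-\mu H\,ds)V_{\rm off}+\tfrac12H(dV)_{\rm off}=O(\epsilon).$$

By (6), $\langle BH,VHV\rangle=\langle B,VHVH\rangle=O(\epsilon^2)$, as required.

*Integration along a path.* First follow the minimizer $\hat t_s$ of $f_s$, starting from $(0,0)$. It satisfies $\hat t_s=-s\,x^T\lambda$, so along this curve $d\tau=-s\,x^Td\lambda$. By (13) and (14),

$$x^Td\lambda=(x^T\nabla_u^2\Psi\,x)\,d\tau-\tfrac12h^T(I-W\Gamma)^{-1}(z\circ z)\,ds.$$

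Convexity of $\Psi$ now gives $|d\tau|\le C\epsilon\,ds$. Denote values on the curve by hats. Gronwall's inequality applied to (19) and (20) gives

$$\hat\epsilon\le C\epsilon_0,\qquad|\hat Q|\le C(|Q_0|+\epsilon_0^2),\qquad|\hat T_j|\le C(|T_{j0}|+\epsilon_0^2).$$

Now hold $s$ fixed and move to $t=\hat t_s+\Delta$. Then $\epsilon\le C\epsilon_0e^{C|\Delta|}$, and

$$\mu=\hat\mu+\hat T_1\Delta+O(\epsilon_0^2e^{C|\Delta|}),\qquad Q=\hat Q-2\hat T_2\Delta+O(\epsilon_0^2e^{C|\Delta|}).\tag{21}$$

*The mean.* By (18), each exponential moment of $|\Delta|$ under $E_s$ is bounded uniformly in $s$. By (18) and (21),

$$f_s'(t)=(s^{-1}+\hat\mu)\Delta+O(\epsilon_0e^{C|\Delta|}).$$

Since $E_sf_s'=0$, we have $|E_s\Delta|\le C\epsilon_0$. Substitution of (21) into (17) gives $|\log Ew_*|\le C(|Q_0|+\epsilon_0^2)$, which proves the bound on the mean.

*The variance.* Take $s=1$, and let $t$ be the sampled value. Then $|\Delta|\le|R|$, and $w_*$ is a constant multiple of

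$$\frac R{f_1'(t)}=\frac{\{2\int_0^1(1-\alpha)f_1''(\hat t_1+\alpha\Delta)\,d\alpha\}^{1/2}}{\int_0^1f_1''(\hat t_1+\alpha\Delta)\,d\alpha}.$$

This ratio and $Ew_*$ are bounded above and away from zero, so $w_*$ is too. By (18) and (21), the ratio differs from $f_1''(\hat t_1)^{-1/2}$ by at most $C(|T_{10}|+|T_{20}|+\epsilon_0^2)e^{C|R|}$. The variance bound follows. ∎

## Appendix C: Proof of Lemma 3

We may suppose that $n$ is large. We use Gaussian concentration (Ledoux, 2001) in the following form. If $f(Y)$ is $\ell$-Lipschitz in Frobenius norm on a set $\mathcal S$ of probability at least $1/2$, then

$$P\{Y\in\mathcal S,\ |f-E(f|\mathcal S)|>C\ell(t/n)^{1/2}\}\le e^{-t},\qquad t\ge1.\tag{22}$$

This follows from (B) after extending $f$ to a globally Lipschitz function.

*Reduction to finitely many words.* By the Sherman–Morrison formula, $(I+Y^TAY)^{-1}$ moves monotonically along a line segment as one $a_k$ varies over $[0,\beta]$. It is therefore a convex combination of its $2^n$ values with $a\in\{0,\beta\}^n$. A related property of weighted least squares appears in Ben-Tal and Teboulle (1990).

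By convexity and multilinearity, the suprema defining $\pi_2$ and $\pi_3$ may thus be restricted to at most $C^n$ nonrandom choices of the diagonal matrices and of $\xi,\xi'$.

*Moments for a fixed word.* Fix one such word $B$ and indices $k\ne l$. Let $U$ have columns $Y_k,Y_l$, and condition on the other rows.

Each factor of $B$ is a rank-two update of the factor $F$ formed from those rows. It equals $F+UD_2U^T$ or $F-FU\Theta U^TF$, where $\Theta=A_2(I+U^TFUA_2)^{-1}$ and $A_2,D_2$ are diagonal $2\times2$ matrices. The matrix $\Theta$ has bounded derivatives as a function of the nonnegative definite matrix $U^TFU$, and is diagonal when that matrix is.

Consequently $G_{kl}$ is a smooth function of boundedly many $2\times2$ matrices $U^TB'U$, where each $B'$ is a product of factors formed from the other rows. Its derivatives are polynomially bounded, and it vanishes when all its arguments are diagonal.

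The norms $\|B'\|$ have bounded moments, by (24) below. Each $Y_k$ has norm $O\{(m/n)^{1/2}\}$ in every $L^p$. By (B) and the Gaussian $L^p$ Poincaré inequality, the off-diagonal entries of $U^TB'U$ are $O(m^{1/2}/n)$ in every $L^p$. So are the deviations of its diagonal entries from their conditional means. Taylor expansion about the diagonal matrices formed from these means gives

$$G_{kl}=Y_k^T\tilde BY_l+O_{L^p}(m/n^2).$$

Here $\tilde B$ depends only on the other rows, and $\|\tilde B\|$ has bounded moments.

Let $\mathcal T_k=E(Y_k^{\otimes3})$. Since $E(Y_kY_k^T)\le CI/n$, for a unit vector $e$ and a matrix $D$ with $\|D\|_F=1$ we have

$$|Ee^TY_k|+\operatorname{sd}(e^TY_k)\le Cn^{-1/2},\qquad\operatorname{sd}(Y_k^TDY_k)\le C/n.$$

Thus each of the $m$ slices of $E\{(Y_k-EY_k)\otimes Y_kY_k^T\}$ has Frobenius norm at most $Cn^{-3/2}$. The remaining part of $\mathcal T_k$ is $EY_k\otimes E(Y_kY_k^T)$, so $\|\mathcal T_k\|_F^2\le Cm/n^3$.

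The conditional mean of a product of three leading terms is $\langle\mathcal T_k,(\tilde B\otimes\tilde B'\otimes\tilde B'')\mathcal T_l\rangle$. The remainders contribute $O(m^2/n^4)$. Summing over $k\ne l$ gives

$$E\|G\|_4^4\le Cm^2/n^2,\qquad\Big|E\sum_{k,l}\xi_k\xi_l'G_{kl}G'_{kl}G''_{kl}\Big|\le Cm/n.\tag{23}$$

The first bound also holds when $B$ is a nonrandom matrix of bounded norm.

*Concentration.* Apply (22) to $\|Ye\|$ and $\|Ye\|_4$ over a $1/2$-net of the unit sphere, and to $\pi_1^{1/4}$. For every $t\ge1$, with probability at least $1-e^{-t}$,

$$\begin{gathered}\|Y\|\le C\{1+(t/n)^{1/2}\},\qquad\pi_1\le C(m^2/n+t^2/n^2),\\ \sup_{\|e\|=1}\|Ye\|_4\le\tau:=C[n^{-1/4}+\{(m+t)/n\}^{1/2}].\end{gathered}\tag{24}$$

This proves (i) and the claims about $\pi_1$. From now on $t=\sqrt n$ or $t=bn$, with constants depending on $b$ in the latter case.

The set $\mathcal S$ defined by (24) is convex. On it, the differential of $YBY^T$ has the form $DY^T+YD'^T$ with $\|D\|_F+\|D'\|_F\le C\|dY\|_F$. Since $\|DY^T\|_4\le\tau\|D\|_F$, the matrix $G$ is $C\tau$-Lipschitz into $\|\cdot\|_4$. It is also $C$-Lipschitz into $\|\cdot\|_F$.

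Apply (22) to $\|G\|_4$ and take a union bound over the $C^n$ words. If $m^2\le n$, use instead a $1/2$-net, of size $5^{m^2}$, of the $m\times m$ matrices of norm at most one. This suffices because words have bounded norm on $\mathcal S$. Outside probability $Ce^{-t}$ we obtain

$$\pi_2\le\omega:=C\Big\{\frac mn+\tau^2\,\frac{\min(n,m^2)+t}n\Big\}.$$

For $t=\sqrt n$ we have $\omega\le Cm/n$, because $\min(1,m^2/n)\le m/\sqrt n$. For $t=bn$ we have $\omega\le C_b$.

Finally consider two points of $\mathcal S'=\mathcal S\cap\{\pi_2\le\omega\}$. Changing one factor at a time and using the Cauchy–Schwarz inequality shows that each cubic sum in (23) is $C\omega$-Lipschitz on $\mathcal S'$. Its conditional mean on $\mathcal S'$ is $O(m/n)$, by (23), since its second moment is polynomially bounded and $\mathcal S'$ has probability at least $1-Ce^{-\sqrt n}$. Another use of (22), with $t+Cn$ in place of $t$, gives $\pi_3\le C\omega$ outside probability $Ce^{-t}$. ∎

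## Appendix D: Proof of Theorem 2

We work on the event $\mathcal E$ of §3.3, and expectations over the data include its indicator. Below, $\delta>0$ is arbitrarily small, and constants may depend on it.

*Step 1: Reduction to an error in the score.* Let $\tilde g$ be the density whose successive conditionals are proportional to $e^{-f_i}$. We compare $g$, $\tilde g$ and the posterior as joint laws of the basis and $\theta$. Under the posterior, $\theta$ is independent of the basis.

The ratio of the $i$th conditionals of $\tilde g$ and $g$ is $w_i/Ew_i$, the mean being over $R^i$. By Lemma 2, this step contributes at most $CE(T_1^2+T_2^2+\epsilon^4)$ to the Kullback–Leibler divergence $\mathrm{KL}(g\|\tilde g)$.

As functions of the direction $e$ of §3.3, $T_1$ and $T_2$ are odd cubic polynomials. Their gradients have norm at most $C\epsilon$, by (6). The Poincaré inequality on the sphere and (7) give $E(T_1^2+T_2^2)\le C\Lambda_m/m$; for $m=1$ this follows directly from (6). Minkowski's inequality and the equivalence of moments of linear forms on the sphere give $E\epsilon^4\le C\Lambda_m^2$. By Lemma 3(ii),

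$$E\,\mathrm{KL}(g\|\tilde g)\le C\sum_mE(\Lambda_m/m+\Lambda_m^2)\le Cn^{-1}\log n.\tag{25}$$

Now let $\theta$ have the posterior distribution, and put $D^i=\nabla_u(\Psi-\Phi)(XP_i\theta,K_i)$. The exact $i$th conditional density is obtained by replacing $\Psi$ by $\Phi$ in $f_i$. Since $f_i''\ge1$, the logarithmic Sobolev inequality bounds the $i$th contribution to $\mathrm{KL}(p\|\tilde g)$ by $\frac12E(e_i^TX^TD^i)^2$.

Given the data, $\theta$ and $P_i$, the vector $D^i$ is fixed and $e_i$ is uniform on the unit sphere of an $i$-dimensional space. Therefore

$$E\,\mathrm{KL}(p\|\tilde g)\le C\sum_{i=1}^di^{-1}E\|D^i\|^2.\tag{26}$$

We shall prove that

$$E\|D^i\|^2\le Cn^{-1/2+\delta}.\tag{27}$$

Then (25), (26) and Pinsker's inequality give $E_g|w-1|=O_P(n^{-1/4+\delta})$. By Hölder's inequality,

$$\operatorname{var}_g(w)\le(E_g|w-1|)^{(q-2)/(q-1)}(E_g|w-1|^q)^{1/(q-1)}.$$

Theorem 1 with $q$ large gives the stated rate. The other assertions follow because $r$ maps $g$ to $\mathcal N(0,I_d)$, and $\hat c/c=w$ when $M=1$.

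*Step 2: A diffusion.* Since $D^d=0$, fix $i<d$ and the basis. Write $P=P_i$ and $K=K_i=YY^T$. With an independent standard Brownian bridge $\zeta_s$, define

$$\vartheta_s=P\theta+(I-P)(s\theta+\zeta_s),\qquad U_s=X\vartheta_s,\qquad0\le s\le1.$$

Given the data and $P\theta$, the process $U_s$ is a Brownian motion of covariance $K$ reweighted by the likelihood at time one. Evaluate all quantities at $(U_s,(1-s)K)$. Then $U_s$ has drift $-K\nabla_u\Phi$. Also $\nabla_u\Phi$ is a martingale, being the conditional mean of the vector with entries $\rho_k'(x_k^T\theta)$.

Put $N=JKJ^T$ and $F=\operatorname{tr}(\kappa N\kappa\hat W)$. By (15) and (16),

$$\partial_s\Psi=-\tfrac12\operatorname{tr}(K\nabla_u^2\Psi)+\tfrac12\lambda^TK\lambda-\tfrac14F.$$

Differentiate in $u$ and apply Itô's formula. The process $D_s=\nabla_u(\Psi-\Phi)$ has drift $(\nabla_u^2\Psi)KD_s-\nabla_uF/4$, with $D_0=D^i$ and $D_1=0$. Taking conditional expectations and applying Gronwall's inequality backwards in time,

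$$E\|D^i\|^2\le C\int_0^1E\|\nabla_uF\|^2\,ds.\tag{28}$$

*Step 3: The gradient of $F$.* Fix $s<1$. With $\alpha=1-s$ and $\Sigma=(I+\alpha Y^TAY)^{-1}$, we have $V=\alpha Y\Sigma Y^T$ and $N=Y\Sigma^2Y^T$.

Regard $F$ as a function of the $3n$ independent variables $(a,\kappa,\gamma)$, with gradient $\partial F$. By (13) and (14), these variables are $C$-Lipschitz in $u$. Hence

$$\|\nabla_uF\|^2\le C\|\partial F\|_1\|\partial F\|_\infty.\tag{29}$$

Put $\tilde N=\kappa N\kappa$. Under a change in $(a,\kappa,\gamma)$,

$$dV=-V\,dA\,V,\qquad dN=-V\,dA\,N-N\,dA\,V,\qquad dW=2(V\circ dV)_{\rm off},$$

$$d\hat W=\hat W\,d\Gamma\,\hat W+(I-W\Gamma)^{-1}dW(I-\Gamma W)^{-1}.$$

Using (11) and (16), and writing $\|\cdot\|_*$ for the trace norm,

$$dF=\operatorname{tr}(d\tilde N\,W)+\operatorname{tr}(\tilde N\,dW)+\operatorname{tr}(B\,dW)+O(\|W\,d\tilde N\,W\|_*+\|W\,d\Gamma\,W\|_*).\tag{30}$$

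Here $B=(I-\Gamma W)^{-1}\tilde N(I-W\Gamma)^{-1}-\tilde N$ satisfies $\|B\|_F\le C\|W\|_F\le C\pi_2$.

In a direction with all entries in $[-1,1]$, the first two terms of (30) are sums of boundedly many cubic sums of the kind defining $\pi_3$. The other terms are $O(\pi_2^2)$. Thus

$$\|\partial F\|_1\le C(\pi_3+\pi_2^2).\tag{31}$$

Next vary only one of $a_j,\kappa_j,\gamma_j$. Let $\iota_j$ be the $j$th coordinate vector, $V_j=V\iota_j$ and $N_j=N\iota_j$. Then $d\tilde N$ and $d\Gamma$ are bounded combinations of outer products of $\iota_j$, $\kappa V_j$ and $\kappa N_j$. When $a_j$ varies, the second and third terms of (30) are

$$-2(\kappa V_j)^T(N\circ V)_{\rm off}\,\kappa V_j\qquad\text{and}\qquad-2V_j^T(B\circ V_{\rm off})V_j.$$

Otherwise they vanish. Since $\|W\iota_j\|\le C\max_{k\ne l}|V_{kl}|$, we obtain

$$\|\partial F\|_\infty\le C(1+\pi_2)\max_{k\ne l}|V_{kl}|+C\max_{j,\Xi}(\|\Xi\kappa V_j\|+\|\Xi\kappa N_j\|),\tag{32}$$

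where $\Xi$ ranges over $W$ and $(N\circ V)_{\rm off}$.

*Step 4: Leaving out one observation.* Write $\xi\prec t$ if, for every $\delta>0$, there is $\delta'>0$ such that $|\xi|\le n^\delta t$ outside probability $\exp(-n^{\delta'})$ for all large $n$. The bounds are uniform in $i,j,s$ and the basis. By (B),

$$\|Gx_j\|\prec n^{-1/2}\|G\|_F\tag{33}$$

for every matrix $G$ independent of $x_j$.

Fix $j$. Let $\Pr^\circ$ be the law under which $\theta$ is drawn from the posterior that omits observation $j$. Under this law, $x_j$ is independent of $\vartheta_s$ and the other observations jointly. That posterior is strongly log-concave, and by (C) its mode has norm at most $Cn^{1/2}\log n$. So its mean $\bar\theta$ and $\vartheta_s$ both have norm $\prec n^{1/2}$. By (33), $Z=\rho_j'(x_j^T\bar\theta)\prec1$.

Convexity of $\rho_j$ and Jensen's inequality bound the ratio of the full to the reduced posterior density by $C\exp\{-Zx_j^T(\theta-\bar\theta)\}$. Given the data, its second moment under $\Pr^\circ$ is therefore at most $\exp\{C(1+Z^2)\}$. By the Cauchy–Schwarz inequality, every $\prec$ bound under $\Pr^\circ$ also holds under the original law.

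Now multiply row $j$ of $X$ by $t\in[0,1]$, calling the result $X_t$. Solve (3) at $(X_t\vartheta_s,\alpha X_t(I-P)X_t^T)$, and denote values at $t=0$ by the superscript $\circ$. Put $\theta_t=\vartheta_s-\alpha(I-P)X_t^T\lambda$, so that $\eta=X_t\theta_t$. Along this path,

$$du-dK\lambda=\{\iota_jx_j^T\theta_t-\alpha X_t(I-P)x_j\lambda_j\}\,dt,\qquad|\lambda_j|\le C(\log n+|x_j^T\theta_t|).$$

By (13) and (14), the $t$-derivatives of $\eta$, $v$, $\lambda$ and $\theta_t$ have norm at most $C(\log n+|x_j^T\theta_t|)$. By Gronwall's inequality their total changes are at most $C(\log n+|x_j^T\theta_0|)$.

At any solution of (3) we can write $\lambda=\lambda_*+\bar A\eta$, where $\lambda_{*k}=\rho_k'(0,v_k)=O(\log n)$ and $\bar A$ is diagonal with entries in $[0,\beta]$. Then $\eta=(I+K\bar A)^{-1}(u-K\lambda_*)$, which shows that $\|\theta_0\|\prec n^{1/2}$. Under $\Pr^\circ$, $\theta_0$ is independent of $x_j$, so $x_j^T\theta_0\prec1$. It follows that

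$$\|a-a^\circ\|+\|\kappa-\kappa^\circ\|_F+\|V-V^\circ\|_F+\|N-N^\circ\|_F\prec1.\tag{34}$$

Put $b_r=(\Sigma^\circ)^rY_j$. By (33), the entries of $Y^\circ b_1$ and $Y^\circ b_2$ are $\prec n^{-1/2}$. The resolvent identity gives, for $r=0,1$,

$$\Sigma b_r=b_{r+1}-\alpha a_j(Y_j^Tb_{r+1})\Sigma Y_j-\alpha\Sigma Y^{\circ T}(A-A^\circ)Y^\circ b_{r+1}.$$

By (34), the last term has norm $\prec n^{-1/2}$. Solve first for $\Sigma Y_j$, using $Y_j^Tb_1\ge0$, and then for $\Sigma^2Y_j$. We find that $V_j$ and $N_j$ are, up to errors of norm $\prec n^{-1/2}$, linear combinations with bounded coefficients of

$$\iota_j,\qquad Y^\circ b_1,\qquad Y^\circ b_2.\tag{35}$$

This holds for every $j$, so all off-diagonal entries of $V$ and $N$ are $\prec n^{-1/2}$.

The data with $x_j$ replaced by zero also satisfy (A)–(C). Hence the same entrywise bound holds for $V^\circ$ and $N^\circ$ under $\Pr^\circ$, and so under the original law. With (34) this gives

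$$\|\Xi^\circ\|_F\prec1,\qquad\|\Xi-\Xi^\circ\|_F\prec n^{-1/2},\qquad\|\Xi\iota_j\|\prec n^{-1/2}.$$

Also $\|(\kappa-\kappa^\circ)Y^\circ b_r\|\prec n^{-1/2}$ for $r=1,2$. Under $\Pr^\circ$ the matrix $\Xi^\circ\kappa^\circ Y^\circ(\Sigma^\circ)^r$ is independent of $x_j$, so (33) gives $\|\Xi^\circ\kappa^\circ Y^\circ b_r\|\prec n^{-1/2}$. Therefore $\Xi\kappa$ maps each vector in (35), and hence $V_j$ and $N_j$, to a vector of norm $\prec n^{-1/2}$.

Combining (29), (31), (32) and Lemma 3(ii) gives $\|\nabla_uF\|^2\prec n^{-1/2}$. On $\mathcal E$ this quantity is bounded by a fixed power of $n$, so its mean is at most $Cn^{-1/2+\delta}$. Now (28) gives (27). ∎

## Appendix E: Proof of Theorem 3

The argument rests on a Bayesian counterpart of the failure of Wilks' theorem found by Sur *et al.* (2019).

Let $U(\theta)=\|\theta\|^2/2+\sum_k\rho(x_k^T\theta)$, whose minimum is $U(0)=0$. The squares of the unadjusted signed roots sum to $2U(\theta)$. So, in every basis, $2U$ has the $\chi_d^2$ distribution under the unadjusted sampler.

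Under the posterior, integration by parts gives $E(\theta^T\nabla U)=d$. Hence

$$EU-\frac d2=\sum_kE\,j(x_k^T\theta),\qquad j(\eta)=\rho(\eta)-\tfrac12\eta\rho'(\eta).$$

The function $j$ is even, increases on $(0,\infty)$ and satisfies $j(\eta)\sim\eta^4/96$ at zero. Thus $j(\eta)\ge C^{-1}\min(\eta^4,1)$.

By the Cramér–Rao inequality, $x_k^T\theta$ has variance at least $\|x_k\|^2/C$. Being log-concave, it exceeds $\|x_k\|/C$ in absolute value with probability at least $1/2$. It follows that $EU\ge d/2+\Delta$, where $\Delta=d^2/(Cn)\le d$.

The Poincaré inequality gives $\operatorname{var}U\le E\|\nabla U\|^2=E\operatorname{tr}\nabla^2U\le Cd$. By Chebyshev's inequality, the set $\{2U>d+\Delta\}$ has posterior probability at least $1-Cn^2/d^3$. Its probability under the unadjusted sampler is $P(\chi_d^2>d+\Delta)\le\exp\{-\Delta^2/(8d)\}$. ∎
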